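# Gradient Bounds for Maxout Networks by Induction on the Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the stochastic order bounds of Tseran and Montúfar for the input-output Jacobian of a randomly initialized maxout network. The proof removes the first layer and applies the same statement to the layers that remain. It needs no factorization of the Jacobian norm, no non-degeneracy argument, and no independence lemma for random directions. Gaussianity enters once, through the law of the inner product of a weight vector with a deterministic vector. The same induction recovers their equality in distribution. It also gives bounds for sub-Gaussian weights and convolutional networks, where rotational invariance is unavailable.

## 1. Introduction

We study how much a maxout network stretches a tangent vector at initialization. The main theorem of Tseran & Montúfar (2023, Theorem 3.1) places the squared stretch, in the stochastic order, between two products of independent random variables. It holds for all depths, widths and ranks, and for arbitrary biases independent of the weights. Their estimates on moments, linear regions, curve length and the NTK build on it. We prove the theorem in this generality by an induction whose step is one three-line display.

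**Maxout networks.** A maxout unit (Goodfellow et al., 2013) returns the largest of $K$ affine functions of its input. Its slope in any direction is therefore one of $K$ candidate slopes. The square of this slope lies between the smallest and the largest squared candidate. This observation is the source of the order statistics in the theorem, and we take it from Tseran & Montúfar (2023).

**Product decompositions.** For Gaussian ReLU networks, the squared stretch is distributed as a product of independent layer factors (Hanin & Nica, 2020; Hanin et al., 2021). Tseran & Montúfar (2023, Appendix C) adapt that approach, and theirs is the only proof of the maxout bounds known to us. Besides the observation above, it has three ingredients:

1. The tangent vector is shown to be almost surely nonzero at every layer.
2. It is normalized at every layer, and the Jacobian norm is written as a telescoping product (their Proposition C.4).
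3. A lemma on Gaussian matrices applied to random unit vectors (their Lemma C.1) identifies the joint law of the bounds on the factors.

None of the three is needed. The theorem holds for *every* input and *every* direction, so it can be applied to the later layers whatever the first layer passes to them. Only the first layer has to be examined, and there the direction is deterministic.

**Layerwise inequalities.** Iterating a one-step comparison is a standard device in the theory of stochastic orders (Müller & Stoyan, 2002). For ReLU networks, Raghu et al. (2017) and Price & Tanner (2019) iterate a one-layer lower bound on the expected stretch, the latter also for non-Gaussian weights. Daniely & Mehalel (2026) bound Jacobians of random convolutional networks layer by layer. Our argument belongs to this family and compares entire distributions.

**Contributions.**

- We give a **short proof of the stochastic order bounds** (Theorem 3.1). The proof is in Appendix A and cites no other result.
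- We derive the **equality in distribution** of Tseran & Montúfar (2023, Theorem 3.3) by the same induction, in the form of an almost sure identity (Theorem 3.2).
- We obtain **two extensions** by changing only the last line of the induction step. They cover sub-Gaussian weights (Corollary 4.1) and convolutional networks (Corollary 4.2).

## 2. Preliminaries

**Architecture.** The network is $\mathcal N=\phi_L\circ\cdots\circ\phi_1$, where $\phi_l\colon\mathbb R^{n_{l-1}}\to\mathbb R^{n_l}$ has components

$$
\phi_{l,i}(x)=\max_{1\le k\le K_l}\big\{\langle W^{(l)}_{i,k},x\rangle+b^{(l)}_{i,k}\big\}.
$$

All weights are independent, and those of layer $l$ have law $N(0,\sigma_l^2)$. For the hidden layers $l<L$ we set $K_l=K$ and $\sigma_l^2=c/n_{l-1}$, with $c>0$. The linear output layer is a layer of rank $K_L=1$, with $\sigma_L^2=1/n_{L-1}$. The collection of biases is independent of the collection of weights and may have any joint law.

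Norms are Euclidean. We write $X\le_{st}Y$ when $\Pr(X>s)\le\Pr(Y>s)$ for every real $s$.

**Input-output Jacobian.** We work with the one-sided directional derivative

$$
D\mathcal N(x;w)=\lim_{t\downarrow0}\frac{\mathcal N(x+tw)-\mathcal N(x)}{t}.
$$

It equals $\mathbf J_{\mathcal N}(x)w$ whenever the Jacobian $\mathbf J_{\mathcal N}(x)$ exists; see also Remark A.1.

A maximum of finitely many affine functions of $t$ coincides with one of them for all small $t\ge0$. Hence $\phi_1(x+tw)=\phi_1(x)+ty$ for small $t\ge 0$, where

$$
y_i\in\big\{\langle W^{(1)}_{i,k},w\rangle: 1\le k\le K_1\big\}. \tag{1}
$$

Writing $\mathcal N'=\phi_L\circ\cdots\circ\phi_2$ for the remaining layers, we get

$$
D\mathcal N(x;w)=D\mathcal N'(\phi_1(x);y). \tag{2}
$$

In particular, the limit always exists, by induction on $L$.

## 3. Results

### 3.1. Bounds on the Input-Output Jacobian

**Theorem 3.1** (Stochastic order bounds; Tseran & Montúfar, 2023, Theorem 3.1). *For the network of Section 2, every input $x\in\mathbb R^{n_0}$ and every unit vector $u\in\mathbb R^{n_0}$,*

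$$
\frac{\chi^2_{n_L}}{n_0}\prod_{l=1}^{L-1}\frac{c}{n_l}\sum_{i=1}^{n_l}\xi_{l,i}
\;\le_{st}\;\|D\mathcal N(x;u)\|^2\;\le_{st}\;
\frac{\chi^2_{n_L}}{n_0}\prod_{l=1}^{L-1}\frac{c}{n_l}\sum_{i=1}^{n_l}\Xi_{l,i}.
$$

*Here $\xi_{l,i}$ and $\Xi_{l,i}$ are distributed as the minimum and the maximum of $K_l$ independent $\chi^2_1$ variables. The variables within each bound are mutually independent.*

Appendix A contains the proof. We condition on the first layer, bound the rest of the network by induction using (2), and bound $\|y\|^2$ using (1). We never divide by $\|y\|$, so it does not matter whether $y$ vanishes. The dependence between the length of $y$, its direction and $\phi_1(x)$ also plays no role.

### 3.2. Distribution of the Input-Output Jacobian

Let $x^{(l)}$ be the output of the first $l$ layers at $x$, and let $y^{(l)}$ be its derivative in the direction $u$. Thus $x^{(0)}=x$ and $y^{(0)}=u$. Let $\gamma_l\in[0,\pi]$ be the angle between $(x^{(l)},1)$ and $(y^{(l)},0)$ in $\mathbb R^{n_l+1}$.

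**Theorem 3.2** (Exact representation; cf. Tseran & Montúfar, 2023, Theorem 3.3). *Suppose in addition that the hidden biases are independent, with $b^{(l)}_{i,k}\sim N(0,\sigma_l^2)$. Fix an input $x$ and a unit vector $u$. Then, almost surely, the angles are well defined and*

$$
\|D\mathcal N(x;u)\|^2=\frac{Q}{n_0}\prod_{l=1}^{L-1}\frac{c}{n_l}\sum_{i=1}^{n_l}\big(v_{l,i}\sin\gamma_{l-1}+Z_{l,i}\cos\gamma_{l-1}\big)^2 .
$$

*Here $Q$, $v_{l,i}$ and $Z_{l,i}$ are mutually independent functions of the parameters. We have $Q\sim\chi^2_{n_L}$ and $v_{l,i}\sim N(0,1)$, and $Z_{l,i}$ is distributed as the maximum of $K$ independent standard Gaussians. For each $l\le L$, the family consisting of $Q$ and the variables with layer index at least $l$ is independent of the first $l-1$ layers.*

The proof, in Appendix B, keeps the idea of Tseran and Montúfar of splitting the weights along and across the input. The induction reduces their change of basis in a random frame to a computation in one fixed plane. That computation is the classical description of the concomitant of a Gaussian order statistic (David & Galambos, 1974).

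## 4. Implications to Other Weights and Architectures

For $l=1,\dots,L$, put

$$
A_l=\sigma_l^2\sum_{i=1}^{n_l}\xi_{l,i},\qquad B_l=\sigma_l^2\sum_{i=1}^{n_l}\Xi_{l,i}. \tag{3}
$$

The summands are taken independent across $(l,i)$ and independent of the network.

The product approach relies on the one-layer bounds having the same law in every direction. The induction only needs an inequality that is valid in every direction. The next two settings have the second property but in general lack the first. Both corollaries are proved in Appendix C.

### 4.1. Sub-Gaussian Weights

**Corollary 4.1** (Sub-Gaussian weights). *Replace the Gaussian weight vectors by independent vectors satisfying $\mathbb E\exp\langle W^{(l)}_{i,k},w\rangle\le\exp(\sigma_l^2\|w\|^2/2)$ for all $w$. Then, for every $x$ and every unit vector $u$,*

$$
\|D\mathcal N(x;u)\|^2\le_{st}\prod_{l=1}^{L}\sigma_l^2\big(2n_l\log(2K_l)+\chi^2_{2n_l}\big),
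$$

*where the factors are independent.*

The hypothesis holds for independent entries that are uniform on $[-\sqrt3\sigma_l,\sqrt3\sigma_l]$ or on $\{-\sigma_l,\sigma_l\}$.

### 4.2. Convolutional Networks

Tseran & Montúfar (2023) list the absence of a theory for convolutional networks among the limitations of their work. We treat stride one with circular padding.

Let $P$ be a finite product of finite cyclic groups, representing the pixel positions. Layer $l$ maps $\mathbb R^{P\times n_{l-1}}$ to $\mathbb R^{P\times n_l}$, so $n_l$ now counts channels. It has a window $S_l\subseteq P$ of size $m_l\geq 1$ and reads the patches $x_{[p]}=(x_{p+q,j})_{q\in S_l,\,j\le n_{l-1}}$. Its output at position $p$ in channel $i$ is

$$
\max_{1\le k\le K_l}\big\{\langle W^{(l)}_{i,k},x_{[p]}\rangle+b^{(l)}_{i,k}\big\}.
$$

The weights are independent with law $N(0,\sigma_l^2/m_l)$. The ranks, the constants $\sigma_l$ and the biases are as in Section 2.

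**Corollary 4.2** (Convolutional networks). *Fix an input $x$, a unit vector $u$, and a continuous nondecreasing function $f\colon[0,\infty)\to[0,\infty)$. Then*

$$
\begin{aligned}
\mathbb E f\big(\|D\mathcal N(x;u)\|^2\big)&\le\mathbb E f(B_1\cdots B_L)&&\text{if $f$ is convex},\\
\mathbb E f\big(\|D\mathcal N(x;u)\|^2\big)&\ge\mathbb E f(A_1\cdots A_L)&&\text{if $f$ is concave}.
\end{aligned}
$$

*In particular, let $\mathscr S$ and $\mathscr L$ be the means of the minimum and the maximum of $K$ independent $\chi_1^2$ variables. Then*

$$
\frac{n_L}{n_0}(c\mathscr S)^{L-1}\le\mathbb E\|D\mathcal N(x;u)\|^2\le\frac{n_L}{n_0}(c\mathscr L)^{L-1},
$$

*and, for every integer $t\ge1$,*

$$
\mathbb E\|D\mathcal N(x;u)\|^{2t}\le\Big(\frac{n_L}{n_0}\Big)^t(cK)^{t(L-1)}\exp\Big\{t^2\sum_{l=1}^{L}\frac1{n_lK_l}\Big\}.
$$

These are the moment bounds of Tseran & Montúfar (2023, Corollary 3.2), with numbers of channels in place of widths.

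The stochastic order bounds themselves fail in this setting. Take $L=1$, $m_1>1$, and a coordinate vector $u$. The squared stretch then has law $\chi^2_{m_1n_1}/(m_1n_0)$, whereas the two bounds would force the law $\chi^2_{n_1}/n_0$.

## 5. Discussion

A bound on the stretch that holds for every input and direction is preserved, multiplicatively, when independent layers are composed. For maxout networks this reduces the stochastic order bounds to a single layer and a fixed direction, where they are immediate.

**Limitations.** The bounds in Theorem 3.1 and the formula in Theorem 3.2 are due to Tseran and Montúfar, and we do not sharpen them. In Theorem 3.2 the angles depend on the variables of earlier layers, so the factors of the product need not be independent. Corollary 4.2 does not cover pooling.

**Future work.** It would be useful to have a one-layer comparison for a convolution followed by max-pooling that is accurate enough to guide initialization.

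## References

Daniely, A. and Mehalel, I. Most convolutional networks suffer from small adversarial perturbations. arXiv:2602.03415, 2026.

David, H. A. and Galambos, J. The asymptotic theory of concomitants of order statistics. *Journal of Applied Probability*, 11, 1974.

Goodfellow, I., Warde-Farley, D., Mirza, M., Courville, A., and Bengio, Y. Maxout networks. *ICML*, 2013.

Hanin, B., Jeong, R., and Rolnick, D. Deep ReLU networks preserve expected length. arXiv:2102.10492, 2021.

Hanin, B. and Nica, M. Products of many large random matrices and gradients in deep neural networks. *Communications in Mathematical Physics*, 376, 2020.

Müller, A. and Stoyan, D. *Comparison Methods for Stochastic Models and Risks*. Wiley, 2002.

Price, I. and Tanner, J. Trajectory growth lower bounds for random sparse deep ReLU networks. arXiv:1911.10651, 2019.

Raghu, M., Poole, B., Kleinberg, J., Ganguli, S., and Sohl-Dickstein, J. On the expressive power of deep neural networks. *ICML*, 2017.

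Tseran, H. and Montúfar, G. Expected gradients of maxout networks and consequences to parameter initialization. *ICML*, PMLR 202:34491–34532, 2023. arXiv:2301.06956.

# Appendix

- Appendix A proves the stochastic order bounds.
- Appendix B proves the exact representation.
- Appendix C proves the two extensions.

## A. Bounds for the Input-Output Jacobian Norm

*Proof of Theorem 3.1.* Conditioning on the biases changes neither the law of the weights nor the claimed bounds, so we may take the biases to be deterministic. With $A_l,B_l$ as in (3), we show for arbitrary ranks and variances, and all deterministic $x$ and $w$, that

$$
\|w\|^2A_1\cdots A_L\;\le_{st}\;\|D\mathcal N(x;w)\|^2\;\le_{st}\;\|w\|^2B_1\cdots B_L. \tag{4}
$$

For $L=0$ the network is the identity and all three terms equal $\|w\|^2$. For $L\ge1$, let $y$ be as in (1) and put $B'=B_2\cdots B_L$. For every $s$,

$$
\begin{aligned}
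\Pr\big(\|D\mathcal N(x;w)\|^2>s\big)
&\le\Pr\big(\|y\|^2B'>s\big)\\
&\le\Pr\Big(B'\sum_{i}\max_k\langle W^{(1)}_{i,k},w\rangle^2>s\Big)\\
&=\Pr\big(\|w\|^2B_1B'>s\big).
\end{aligned} \tag{5}
$$

For the first line, condition on the first layer. This fixes $\phi_1(x)$ and $y$ and leaves the law of $\mathcal N'$ unchanged, so the induction hypothesis applies to the right side of (2). The second line follows from (1). The third holds because the $\langle W^{(1)}_{i,k},w\rangle$ are independent $N(0,\sigma_1^2\|w\|^2)$ variables, independent of $B'$.

Replacing $B$ by $A$, $\max$ by $\min$, and $\le$ by $\ge$ in (5) gives the lower bound. This proves (4).

The theorem is the case $w=u$. Indeed, $K_L=1$ gives both $A_L$ and $B_L$ the law $\sigma_L^2\chi^2_{n_L}$, and $\prod_{l=1}^L\sigma_l^2=n_0^{-1}\prod_{l=1}^{L-1}(c/n_l)$. ∎

**Remark A.1** (Existence of the Jacobian). For $x\ne0$ the Jacobian exists almost surely. To see this, condition on the biases and on the preceding layers. A layer with nonzero input has independent pre-activations with densities, so these are almost surely distinct and nonzero. The layer is then affine near its input, and its output is again nonzero.

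At $x=0$ the Jacobian can fail to exist, for instance with zero biases, and Theorem 3.1 still holds as stated. One may instead define the Jacobian at ties by selecting the maximizing feature of smallest index. This convention also satisfies (1) and (2), so the same proof applies.

## B. Equality in Distribution for the Input-Output Jacobian Norm

*Proof of Theorem 3.2.* We use induction on $L$. For $L=1$, take $Q=n_0\sum_i\langle W^{(1)}_{i,1},u\rangle^2$.

Let $L\ge2$ and $e=(x,1)/\|(x,1)\|$. The unit vector $(u,0)$ is not parallel to $e$. Hence $\sin\gamma_0>0$ and

$$
(u,0)=e\cos\gamma_0+e'\sin\gamma_0
$$

for a unique unit vector $e'\perp e$. Let $a_{i,k}$ and $g_{i,k}$ be the inner products of $\sigma_1^{-1}(W^{(1)}_{i,k},b^{(1)}_{i,k})$ with $e$ and $e'$, respectively. Since $e,e'$ are deterministic and orthonormal, all these variables are independent standard Gaussians.

The pre-activations of unit $i$ are $\sigma_1\|(x,1)\|a_{i,k}$. Its maximizing index $k(i)$ is therefore almost surely unique and depends only on the array $a$. Set

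$$
Z_{1,i}=a_{i,k(i)}=\max_k a_{i,k},\qquad v_{1,i}=g_{i,k(i)}.
$$

Given $a$, the $v_{1,i}$ are independent standard Gaussians. So the $Z_{1,i}$ and $v_{1,i}$ are mutually independent and have the stated laws. Moreover,

$$
y^{(1)}_i=\langle W^{(1)}_{i,k(i)},u\rangle=\sigma_1\big(Z_{1,i}\cos\gamma_0+v_{1,i}\sin\gamma_0\big), \tag{6}
$$

which is almost surely nonzero. By (2) and positive homogeneity in the direction,

$$
\|D\mathcal N(x;u)\|^2=\|y^{(1)}\|^2\,\big\|D\mathcal N'\big(x^{(1)};\,y^{(1)}/\|y^{(1)}\|\big)\big\|^2 .
$$

Condition on the first layer and apply the induction hypothesis to the last factor. This supplies $Q$ and the variables of layers $2,\dots,L-1$, with prefactor $1/n_1$ and angles $\gamma_1,\dots,\gamma_{L-2}$. Their conditional joint law is the same for every value of the first layer. They are therefore independent of that layer, and the independence statements for $\mathcal N'$ carry over to $\mathcal N$. Substituting (6) and $\sigma_1^2/n_1=n_0^{-1}(c/n_1)$ gives the formula. ∎

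## C. Other Weights and Architectures

In both proofs we fix the biases and run the induction of Appendix A for all $x$ and $w$, with a factor $\|w\|^2$ in the bound. The cases $L=0$ and $w=0$ are trivial.

*Proof of Corollary 4.1.* Let $C_l$ be the $l$th factor of the claimed bound, taken independent of the network. The first two lines of (5) hold with $C_2\cdots C_L$ in place of $B'$. For $s\ge0$, the Chernoff bound and a union bound give

$$
\Pr\Big(\max_k\frac{\langle W^{(1)}_{i,k},w\rangle^2}{\sigma_1^2\|w\|^2}>s\Big)\le\min\{1,\,2K_1e^{-s/2}\}=\Pr\big(2\log(2K_1)+\chi^2_2>s\big).
$$

By quantile coupling, the stochastic order is preserved by sums and products of independent nonnegative variables. Summing over $i$ gives

$$
\sum_i\max_k\langle W^{(1)}_{i,k},w\rangle^2\le_{st}\|w\|^2C_1.
$$

Multiplying by $C_2\cdots C_L$ gives the third line of (5), now as an inequality. ∎

*Proof of Corollary 4.2.* Equation (2) is unchanged, and (1) now says that $y_{p,i}$ is one of the numbers $\langle W^{(1)}_{i,k},w_{[p]}\rangle$. For the positions with $w_{[p]}\ne0$, put

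$$
\lambda_p=\frac{\|w_{[p]}\|^2}{m_1\|w\|^2},\qquad
B_{1,p}=\frac{m_1}{\|w_{[p]}\|^2}\sum_i\max_k\langle W^{(1)}_{i,k},w_{[p]}\rangle^2 .
$$

Every coordinate of $w$ lies in exactly $m_1$ patches, so $\sum_p\lambda_p=1$. Each $B_{1,p}$ has the law of $B_1$ and is independent of $B'$. For convex $f$, the induction hypothesis, monotonicity and Jensen's inequality give, in this order,

$$
\begin{aligned}
\mathbb E f\big(\|D\mathcal N(x;w)\|^2\big)
&\le\mathbb E f\big(\|y\|^2B'\big)\\
&\le\mathbb E f\Big(\sum_p\lambda_p\|w\|^2B_{1,p}B'\Big)\\
&\le\sum_p\lambda_p\,\mathbb E f\big(\|w\|^2B_{1,p}B'\big)=\mathbb E f\big(\|w\|^2B_1B'\big).
\end{aligned}
$$

For concave $f$, replace $B$ by $A$ and $\max$ by $\min$, and reverse the three inequalities.

Taking $f(z)=z$ gives the bounds on the mean. For the higher moments take $f(z)=z^t$. Bounding each maximum by a sum gives $B_l\le_{st}\sigma_l^2\chi^2_{n_lK_l}$. The claim then follows from

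$$
\mathbb E(\chi_d^2)^t=d^t\prod_{j=0}^{t-1}\Big(1+\frac{2j}{d}\Big)\le d^te^{t^2/d}
\qquad\text{and}\qquad
\prod_{l=1}^L\sigma_l^2n_lK_l=\frac{n_L}{n_0}(cK)^{L-1}.
$$

∎
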